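\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cont}{\mathcal{C}}
\newcommand{\mom}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Arbitrary-Order Control Barrier Function Filters for Smooth Sampled-Data Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops convex safety filters for sampled-data systems whose conservatism vanishes to any prescribed order in the time-step $T$. Conservatism is measured against the set of all held inputs that are actually safe. In this measure, the condition of Breeden, Garg, and Panagou has controller margin $O(T)$ and physical margin $O(T^2)$. We consider smooth systems with a compact safe set, a polytope of inputs, and a strictly inward input at every boundary point. For each $r\geq2$ and all small $T$, we obtain margins $O(T^r)$ and $O(T^{r+1})$, with feasibility and continuous-time safety for all time. The filter is one semidefinite program of size independent of $T$, or one quadratic program with $O(\log^{\lfloor r/2\rfloor}(1/T))$ inequalities. If the flow is available, one convex program makes both margins zero. We then show that, in the worst case, these orders are optimal for the derivative information used, that no convex constraint on the input alone can improve the order $T$, and that the size of the quadratic program is of optimal order for $r=2,3$.
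\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontrol} barrier functions (CBFs) are usually deployed as safety filters, in which a quadratic program (QP) replaces a nominal input by the closest input satisfying an affine inequality \cite{Ames}. A digital controller applies this input through a zero-order hold (ZOH) for a time-step $T$, so the inequality has to be tightened to keep the state safe between samples. Any tightening beyond what the hold requires costs control effort and excludes safe motions.

Early tightenings used Lipschitz constants \cite{Cortez} or reachable sets \cite{Singletary}, and interval Taylor models were used later in \cite{Zhang}. Breeden, Garg, and Panagou \cite{BGP} bounded the second derivative of the CBF instead. They obtained a controller margin of order $T$ and a physical margin of order $T^2$, and asked whether higher-order approximations could do better. A second-order margin of this kind is still used in \cite{Liu,Chaubey}. The Taylor methods in \cite{Xiao,Xu} treat higher relative degree, but they also keep the condition affine by bounding the terms that follow the first appearance of the input. More accurate discretizations appear in \cite{Taylor,Tan}. Of these, \cite{Taylor} proves practical safety and obtains convexity under structural assumptions, while \cite{Tan} covers the inter-sample motion with a buffer proportional to $T$, and its higher-order schemes lead in general to nonlinear programs.

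This paper answers the question in \cite{BGP}. The difficulty is that higher derivatives of the CBF are nonconvex polynomials of the input. We add auxiliary variables and construct convex programs whose \emph{minimizers} are safe, although their other feasible points need not be. We measure the margins against the exact set of safe held inputs. Suppose that the system and the CBF are sufficiently smooth, the safe set is compact, the input set is a polytope, and the CBF can be strictly decreased at each boundary point. For each $r\geq2$ and all small $T$, we achieve controller margin $O(T^r)$ and physical margin $O(T^{r+1})$ with a single semidefinite program (SDP) of fixed size, or a single QP of size polylogarithmic in $1/T$. We then show on a planar example that convex constraints on the input alone, and QPs of bounded size, cannot have a controller margin of order smaller than $T$. Finally, we evaluate the conditions in closed form for a unicycle.

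The tools come from optimization. Hidden convexity of slightly nonlinear problems is the theme of \cite{Polyak}, exactness of relaxations of nearest-point problems is studied in \cite{Cifuentes}, and relaxations with admissible minimizers are known in control as lossless convexification \cite{Acikmese}. We also use exact penalties \cite{Han}, moment variables \cite{Lasserre,Nesterov}, and the small descriptions of cyclic polytopes in \cite{BFMP}. Our bound on QP size counts active sets, in the spirit of \cite{BTN,Bemporad}.

\section{Preliminaries and Problem Formulation}

\textbf{Notations:} As in \cite{BGP}, $\cont^r_{loc}$ consists of the $r$-times differentiable functions whose $r$th derivatives are locally Lipschitz. The Euclidean norm is $\|\cdot\|$, the distance from a point to a set is $\dist$, and the convex hull is $\conv$. The $j$-fold Lie derivative of $h$ along $f$ is $L_f^jh$.

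\vspace{2pt}
\noindent\textbf{Problem formulation:} The plant and the safe set are
\begin{equation}
\dot x=f(x)+g(x)u,\qquad S\triangleq\{x\in\reals^n\mid h(x)\leq0\}. \label{eq:model}
\end{equation}
The input takes values in a compact convex set $U\subset\reals^m$ of diameter $D$, and is held constant on each interval $[kT,(k+1)T)$. Let $u_{\max}\triangleq\max_{u\in U}\|u\|$. We say that \eqref{eq:model} is \emph{smooth of order $r$} if $f,g\in\cont^{r-1}_{loc}$ and $h\in\cont^r_{loc}$. Order one is the setting of \cite{BGP}, and is assumed throughout.

Fix a sampled state $x\in S$. Dependence on $x$ and $T$ is usually suppressed. Let $\xi(\tau,u)$ be the solution starting at $x$ under the constant input $u$. We assume that it exists on $[0,T]$ for all $u\in U$, which is automatic for compact $S$ and small $T$. Define
\begin{equation*}
H(\tau,u)\triangleq h(\xi(\tau,u)),\qquad a_j(u)\triangleq L^j_{f+gu}h(x).
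\end{equation*}
Under smoothness of order $r$, each $a_j(u)=\partial_\tau^jH(0,u)$ with $j\leq r$ is a polynomial in $u$ of degree at most $j$, and $\partial_\tau^rH$ is Lipschitz in $\tau$. Let $\eta_r^+,\eta_r^-\geq0$ be any numbers such that
\begin{equation}
-\eta_r^-\leq\partial_\tau^{r+1}H(\tau,u)\leq\eta_r^+ \label{eq:eta}
\end{equation}
for every $u\in U$ and almost every $\tau\in[0,T]$. These bounds may be local (dependent on $x$) or global. The result that we improve is the following.

\begin{lemma}[{\cite[Thm.~3 and its proof]{BGP}}]\label{lem:prior}
Let $\gamma\in(0,1]$ and $x\in S$. If $u\in U$ satisfies
\begin{equation}
L_fh(x)+L_gh(x)u\leq-\frac{\gamma}{T}h(x)-\frac{T}{2}\eta_1^+, \label{eq:prior}
\end{equation}
then
\begin{equation}
\max_{\tau\in[0,T]}H(\tau,u)\leq0,\qquad H(T,u)\leq(1-\gamma)h(x). \label{eq:safe}
\end{equation}
\end{lemma}

We fix $\gamma$ and denote by $K^\star$ the compact set of all $u\in U$ satisfying \eqref{eq:safe}. For $\gamma=1$, these are exactly the inputs that keep the state in $S$ during the hold. Let $b(\tau)\triangleq0$ for $\tau<T$ and $b(T)\triangleq(1-\gamma)h(x)$. Then $K^\star=\{u\in U\mid G(u)\leq0\}$, where
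\begin{equation}
G(u)\triangleq\sup_{0<\tau\leq T}\frac{H(\tau,u)-b(\tau)}{\tau}. \label{eq:G}
\end{equation}
This supremum is finite because $b(\tau)\geq h(x)=H(0,u)$.

A \emph{filter} at $x$ is a map $\pi:U\to K^\star$, which replaces a nominal input $v$ by $\pi(v)$. By induction over the samples, applying a filter at every sampled state renders $S$ forward invariant in continuous time. The filter in \cite{BGP} is the projection onto the inputs satisfying \eqref{eq:prior}. The ideal filter is the projection onto $K^\star$, which is in general a nonconvex set described by infinitely many inequalities.

\begin{problem}\label{prob}
Design a filter that is evaluated by solving one convex program, and that alters the nominal input by nearly as little as the ideal filter does.
\end{problem}

\noindent\textbf{Comparison metrics:} In \cite{BGP}, the global form of \eqref{eq:prior} is assigned the controller margin $T\eta_1^+/2$ and the physical margin $T^2\eta_1^+/(2\gamma)$. Those definitions apply only to conditions with the left-hand side of \eqref{eq:prior}. We use analogues that apply to every filter and that do not count losses forced by the hold itself. Define the \emph{clearance} of an input as
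\begin{equation*}
c(u)\triangleq\inf_{0\leq\tau\leq T}\big(b(\tau)-H(\tau,u)\big).
\end{equation*}
For $\gamma=1$, this is the smallest value of $-h$ during the hold.

\begin{definition}[\textbf{Excess controller margin}]
The excess controller margin of a filter $\pi$ is
\begin{equation*}
\bar\nu\triangleq\sup_{v\in U}\big(\|\pi(v)-v\|-\dist(v,K^\star)\big).
\end{equation*}
\end{definition}

\begin{definition}[\textbf{Excess physical margin}]
The excess physical margin of a filter $\pi$ is
\begin{equation*}
\bar\delta\triangleq\sup_{v\in U\setminus K^\star}c(\pi(v)),
\end{equation*}
with $\bar\delta\triangleq0$ if $K^\star=U$.
\end{definition}

Thus $\bar\nu$ is the unnecessary part of the correction, and $\bar\delta$ is the clearance left unused when an unsafe input is corrected.

\begin{lemma}\label{lem:metrics}
Every $u\in K^\star$ satisfies $c(u)\leq-TG(u)$. If $G$ is $\Lambda$-Lipschitz on $U$, then every filter satisfies $\bar\delta\leq\Lambda T\bar\nu$.
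\end{lemma}
\begin{proof}
Since $c(u)\geq0$, each quotient in \eqref{eq:G} is at most $-c(u)/T$. Next, let $v\in U\setminus K^\star$ and $u=\pi(v)$. The segment from $u$ to $v$ contains a point $w$ with $G(w)=0$. As $w\in K^\star$, we have $\|u-w\|=\|u-v\|-\|w-v\|\leq\bar\nu$. Hence $-G(u)\leq\Lambda\bar\nu$.
\end{proof}

\section{New Methods}

We give three solutions to Problem~\ref{prob}. The first uses the exact flow and has no excess margin. The other two use only Lie derivatives at the sampled state and bounds of the form \eqref{eq:eta}. Each is stated at a single state, after which we give a global version and lower bounds.

\subsection{Method Based on the Exact Flow}

Although $G$ need not be convex, its nonconvexity is only of order $T$.

\begin{lemma}\label{lem:flow}
Let $f,g,h\in\cont^1_{loc}$ and let $X\subseteq S$ be compact. There exist $T_1,\Lambda,C>0$ such that, for all $x\in X$ and $T\leq T_1$, the function $G$ is $\Lambda$-Lipschitz on $U$ and $G(u)+CT\|u\|^2$ is convex on $U$.
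\end{lemma}
\begin{proof}
For small $T_1$, all solutions from $X$ with inputs in a ball containing $U$ in its interior remain in a fixed compact set. All constants below are therefore uniform. The sensitivity $Y=\partial_u\xi$ satisfies
\begin{equation*}
\dot Y=AY+g(\xi),\quad Y(0)=0,\quad A=\partial_x(f+gu)(\xi),
\end{equation*}
so $\|Y\|=O(\tau)$ by Gr\"onwall's inequality. Let primes refer to a second input $u'$. Then $\|\xi-\xi'\|=O(\tau)\|u-u'\|$ and $\|A-A'\|=O(1)\|u-u'\|$. In the equation
\begin{equation*}
\dot Y-\dot Y'=A(Y-Y')+\big[(A-A')Y'+g(\xi)-g(\xi')\big],
\end{equation*}
the bracket is $O(\tau)\|u-u'\|$, so $\|Y-Y'\|=O(\tau^2)\|u-u'\|$. It follows that $\partial_uH=\nabla h(\xi)Y$ has norm $O(\tau)$ and Lipschitz constant $O(\tau^2)$ in $u$. Thus, for suitable $\Lambda$ and $C$, each quotient in \eqref{eq:G} is $\Lambda$-Lipschitz and becomes convex after adding $CT\|u\|^2$. Both properties pass to the supremum.
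\end{proof}

The curvature of the cost $\|u-v\|^2$ can absorb this nonconvexity, as follows.

\begin{theorem}\label{thm:exact}
Let $\kappa>0$, and suppose that $G(u)+\kappa\|u\|^2$ is continuous and convex on $U$. Let $v\in U$, and suppose that $G(\bar u)\leq-\kappa\|\bar u-v\|^2$ for some $\bar u\in U$. Then
\begin{equation}
\min_{u\in U}\ \|u-v\|^2+\kappa^{-1}\max\{G(u),0\} \label{eq:exact}
\end{equation}
is a convex program, and its unique minimizer is the point of $K^\star$ nearest to $v$.
\end{theorem}
\begin{proof}
The cost is the maximum of the convex functions $E_0(u)=\|u-v\|^2$ and $E_1=E_0+G/\kappa$. Suppose that a minimizer $u$ has $G(u)>0$. The cost equals $E_1$ near $u$, so $u$ minimizes $E_1$ on $U$ locally, and hence globally. This gives $0<E_1(u)\leq E_1(\bar u)\leq0$, a contradiction. All minimizers therefore lie in $K^\star$, where the cost equals $E_0$, so they are exactly the nearest points of $K^\star$. They form a convex subset of a sphere centered at $v$, which must be a single point.
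\end{proof}

\subsection{Method Based on Higher Order Dynamics}

We now remove the need for the flow. Under smoothness of order $r$, define
\begin{align}
P_r(\tau,u)&\triangleq h(x)+\sum_{j=1}^r\frac{\tau^j}{j!}a_j(u)+\frac{T\tau^r\eta_r^+}{(r+1)!}, \label{eq:P}\\
\rho_r&\triangleq\frac{(\eta_r^++\eta_r^-)T^r}{(r+1)!}. \nonumber
\end{align}
Let $G_r$ be given by \eqref{eq:G} with $P_r$ in place of $H$, and let $K_r\triangleq\{u\in U\mid G_r(u)\leq0\}$. The quotients defining $G_r$ are Lipschitz in $u$ uniformly in $\tau$, so $G_r$ is continuous.

\begin{lemma}\label{lem:taylor}
On $[0,T]\times U$, it holds that $H\leq P_r\leq H+\tau\rho_r$. Consequently, $G\leq G_r\leq G+\rho_r$ and $K_r\subseteq K^\star$.
\end{lemma}
\begin{proof}
By \eqref{eq:eta} and Taylor's formula with integral remainder, $(r+1)!\,(P_r-H)$ lies between $\eta_r^+\tau^r(T-\tau)$ and $\eta_r^+T\tau^r+\eta_r^-\tau^{r+1}$.
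\end{proof}

Since $h(x)\leq0$, we have
\begin{equation}
G_1(u)=a_1(u)+\frac{\gamma}{T}h(x)+\frac T2\eta_1^+. \label{eq:G1}
\end{equation}
Thus the case $r=1$ is exactly condition \eqref{eq:prior}. For $r\geq2$, which we assume from now on, $K_r$ may be nonconvex. Our task is to project onto it with a convex program of fixed size.

First, we reduce the $a_j$ to polynomials of one variable. Choose linear forms $\ell_1,\dots,\ell_q$ on $\reals^m$ of unit norm, and univariate polynomials $p_{ji}$ of degree at most $j$, such that
\begin{equation}
a_j(u)=\sum_{i=1}^qp_{ji}(\ell_i(u)),\qquad j=1,\dots,r. \label{eq:ridge}
\end{equation}
This is always possible with $q=\binom{m+r-1}{r}$ fixed forms. Indeed, by polarization, the $r$th powers of linear forms span the homogeneous polynomials of degree $r$, so we may take $\ell_1^r,\dots,\ell_q^r$ to be a basis. Differentiation shows that $\ell_1^j,\dots,\ell_q^j$ span the homogeneous polynomials of each degree $j\leq r$. The $p_{ji}$ can then be obtained from the coefficients of $a_j$ by a fixed linear map. Also choose $\omega>0$ with
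\begin{equation}
\omega\sum_{i=1}^q\ell_i(u)^2\leq\tfrac12\|u\|^2,\quad\forall u\in\reals^m, \label{eq:omega}
\end{equation}
for example $\omega=1/(2q)$.

Second, we replace the powers of each $\ell_i(u)$ by moments. For a compact set $Z\subset\reals$, let
\begin{equation*}
\mom(Z)\triangleq\conv\{(1,z,\dots,z^r)\mid z\in Z\}.
\end{equation*}
A point $y_i=(y_{i0},\dots,y_{ir})\in\mom(Z)$ lists the moments of a probability distribution on $Z$. For a polynomial $p$ of degree at most $r$, let $\langle p,y_i\rangle$ denote the expectation of $p$, which is linear in $y_i$. Let $I=[-u_{\max},u_{\max}]$. We call $y=(y_1,\dots,y_q)$ a \emph{lift} of $u\in U$ if
\begin{equation}
y_i\in\mom(I),\qquad y_{i1}=\ell_i(u),\qquad i=1,\dots,q. \label{eq:lift}
\end{equation}
Such pairs $(u,y)$ form a compact convex set. The weighted variance of a lift is
\begin{equation*}
\sigma(y)\triangleq\omega\sum_{i=1}^q(y_{i2}-y_{i1}^2)\geq0.
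\end{equation*}
Point masses at the $\ell_i(u)$ give a lift $y^\circ(u)$ with $\sigma=0$.

Let $\hat P(\tau,y)$ be \eqref{eq:P} with $a_j(u)$ replaced by $\sum_i\langle p_{ji},y_i\rangle$, and let $\hat G(y)$ be \eqref{eq:G} with $\hat P$ in place of $H$. Then $\hat P$ is affine in $y$, and $\hat G$ is convex. The error of this replacement is governed by the constant
\begin{equation*}
\kappa_r\triangleq\frac1{2\omega}\max_i\sum_{j=2}^r\frac{T^{j-1}}{j!}\max_{z\in I}|p_{ji}''(z)|,
\end{equation*}
which is $O(T)$.

\begin{lemma}\label{lem:gap}
If $y$ is a lift of $u$, then
\begin{equation*}
|\hat P(\tau,y)-P_r(\tau,u)|\leq\tau\kappa_r\sigma(y),\quad\forall\tau\in[0,T].
\end{equation*}
In particular, $|\hat G(y)-G_r(u)|\leq\kappa_r\sigma(y)$.
\end{lemma}
\begin{proof}
Expand $p_{ji}$ to first order about the mean $\ell_i(u)\in I$ and take expectations. The linear term vanishes, so
\begin{equation*}
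|\langle p_{ji},y_i\rangle-p_{ji}(\ell_i(u))|\leq\tfrac12\max_I|p_{ji}''|\,(y_{i2}-y_{i1}^2).
\end{equation*}
The right-hand side is zero for $j=1$. Multiply by $\tau^j/j!\leq\tau T^{j-1}/j!$ and sum over $i$ and $j$.
\end{proof}

The next lemma converts an error in the constraint into an error in the input.

\begin{lemma}\label{lem:restore}
Suppose that $G_r(\bar u)\leq-s$ for some $\bar u\in U$ and $s>\kappa_rD^2$. Then for all $v\in U$ and $\epsilon\in[0,s/2]$, there exists $w\in U$ with $G_r(w)\leq-\epsilon$ and
\begin{equation*}
\|w-v\|\leq\dist(v,K^\star)+2D(\rho_r+\epsilon)/s.
\end{equation*}
\end{lemma}
\begin{proof}
Let $u^\star$ be a point of $K^\star$ nearest to $v$, so that $G_r(u^\star)\leq\rho_r$. Let $\theta=(\rho_r+\epsilon)/(\rho_r+s/2)\in[0,1]$ and $w=(1-\theta)u^\star+\theta\bar u$. Then $y=(1-\theta)y^\circ(u^\star)+\theta y^\circ(\bar u)$ is a lift of $w$, and by \eqref{eq:omega},
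\begin{equation*}
\sigma(y)=\theta(1-\theta)\,\omega\sum_i\ell_i(u^\star-\bar u)^2\leq\theta D^2/2.
\end{equation*}
Lemma~\ref{lem:gap} and the convexity of $\hat G$ give
\begin{align*}
G_r(w)&\leq(1-\theta)\rho_r-\theta s+\theta\kappa_rD^2/2\\
&\leq(1-\theta)\rho_r-\theta s/2=-\epsilon.
\end{align*}
Lastly, $\|w-u^\star\|\leq\theta D\leq2D(\rho_r+\epsilon)/s$.
\end{proof}

By Lemma~\ref{lem:gap}, a lift can understate the constraint only by $O(T)$ times its variance. We therefore charge for the variance in the cost, and solve
\begin{equation}
\begin{aligned}
\min_{u\in U,\,y}\quad&J(u,y)\triangleq\|u-v\|^2+\sigma(y)\\
\text{s.t.}\quad&\eqref{eq:lift},\quad\hat P(\tau,y)\leq b(\tau),\ \forall\tau\in[0,T].
\end{aligned}\label{eq:sdp}
\end{equation}
After substituting $y_{i1}=\ell_i(u)$, the cost is the sum of a linear function of $y$ and, by \eqref{eq:omega}, a strictly convex quadratic in $u$. Hence \eqref{eq:sdp} is convex, and all its minimizers share the same $u$, which we call its \emph{output}.

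For an interval $Z$, membership in $\mom(Z)$ is expressed by linear equations and two positive semidefinite matrices of order at most $\lfloor r/2\rfloor+1$. The same holds for nonnegativity on $Z$ of a polynomial of degree at most $r$ (the Markov--Luk\'acs theorem; see \cite{Nesterov} for both facts). Thus, for polytopic $U$, \eqref{eq:sdp} is an SDP with a convex quadratic cost and $2(q+1)$ such blocks, regardless of $T$ and $n$. For $r\leq3$ the blocks have order at most two, so \eqref{eq:sdp} is a second-order cone program. We can now state the main result.

\begin{theorem}\label{thm:sdp}
Let \eqref{eq:model} be smooth of order $r\geq2$, and let $x\in S$.
\begin{enumerate}
\item[(i)] If $v\in U$ and $c(v)\geq T\rho_r$, then the output of \eqref{eq:sdp} is $v$.
\item[(ii)] If $v,\bar u\in U$ and $G_r(\bar u)<-\kappa_r\|\bar u-v\|^2$, then the output is the point of $K_r$ nearest to $v$, and satisfies \eqref{eq:safe}.
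\item[(iii)] If $G_r(\bar u)\leq-s$ for some $\bar u\in U$ and $s>\kappa_rD^2$, then \eqref{eq:sdp} defines a filter at $x$ with
\begin{equation*}
\bar\nu\leq\frac{2D(\eta_r^++\eta_r^-)}{s\,(r+1)!}T^r,\quad\bar\delta\leq\frac{\eta_r^++\eta_r^-}{(r+1)!}T^{r+1}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
The last constraint of \eqref{eq:sdp} is equivalent to $\hat G(y)\leq0$. Hence, for every $w\in K_r$, the pair $(w,y^\circ(w))$ is feasible and has cost $\|w-v\|^2$.

(i) Here $v\in K^\star$, and Lemmas~\ref{lem:metrics} and~\ref{lem:taylor} give $G_r(v)\leq\rho_r-c(v)/T\leq0$. The optimal cost is therefore zero, which forces $u=v$.

(ii) Let $s_0=-G_r(\bar u)>0$. The feasible set is nonempty and compact. Let $(u,y)$ be a minimizer and $\sigma=\sigma(y)$. By Lemma~\ref{lem:gap}, $\hat G(y^\circ(u))=G_r(u)\leq\kappa_r\sigma$. With $\theta=\kappa_r\sigma/(s_0+\kappa_r\sigma)$, consider the point
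\begin{equation*}
(1-\theta)\big(u,y^\circ(u)\big)+\theta\big(\bar u,y^\circ(\bar u)\big).
\end{equation*}
At this point $\hat G\leq(1-\theta)\kappa_r\sigma-\theta s_0=0$, so it is feasible. By convexity, its cost is at most $\|u-v\|^2+\theta\|\bar u-v\|^2$. Optimality of $(u,y)$ then yields
\begin{equation*}
\sigma\leq\theta\|\bar u-v\|^2\leq\frac{\kappa_r\|\bar u-v\|^2}{s_0}\,\sigma.
\end{equation*}
The fraction is less than one, so $\sigma=0$. Thus $u\in K_r\subseteq K^\star$, and $\|u-v\|^2=J(u,y)\leq\|w-v\|^2$ for all $w\in K_r$. Equality makes $(w,y^\circ(w))$ a minimizer, and so forces $w=u$.

(iii) Part (ii) applies to every $v\in U$, and Lemma~\ref{lem:restore} with $\epsilon=0$ gives the bound on $\bar\nu$. If $v\notin K^\star$, then the output $u$ differs from $v$. It must satisfy $G_r(u)=0$, since otherwise it could be moved toward $v$ within $K_r$. Hence $G(u)\geq-\rho_r$, and $c(u)\leq T\rho_r$ by Lemma~\ref{lem:metrics}.
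\end{proof}

The argument for (iii) also applies to the projection onto $K_1$, with $\kappa_1=0$ because $G_1$ is affine. It gives $\bar\nu=O(T)$ and $\bar\delta=O(T^2)$ for the filter in \cite{BGP} when $s$ is fixed, which are the orders reported there. Part (i) bounds the shrinkage of the safe set directly. For $\gamma=1$ and global bounds \eqref{eq:eta}, program \eqref{eq:sdp} leaves unchanged every ZOH trajectory that stays in $\{h\leq-T\rho_r\}$, and $T\rho_r=O(T^{r+1})$.

\subsection{Reduction to a Single Quadratic Program}

A practical advantage of \eqref{eq:prior} is that it yields a QP. To retain this, we restrict both the distributions and the time variable to grids. The grids can be very fine because of the following result.

\begin{lemma}[{\cite[Thm.~5]{BFMP}}]\label{lem:cyclic}
Let $Z$ consist of $N+1$ equally spaced points, where $N\geq r\geq2$. Then $\mom(Z)$ is an affine image of a polytope described by linear equations and at most
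\begin{equation*}
M_N\triangleq2(2\lfloor\log_2N\rfloor+2)^{\lfloor r/2\rfloor}
\end{equation*}
linear inequalities.
\end{lemma}

The statement in \cite{BFMP} is for $Z=\{1,\dots,N+1\}$. The general case follows because an affine change of $z$ acts linearly on $(1,z,\dots,z^r)$.

Let $I_N$ and $\mathcal T_N$ be the grids of $N+1$ equally spaced points in $I$ and $[0,T]$, including the endpoints. Define
\begin{gather*}
\sigma_N\triangleq\frac{\omega qu_{\max}^2}{N^2},\qquad\zeta_N\triangleq3\kappa_r\sigma_N+\frac{\eta_1^-T}{2N},\\
\epsilon_N\triangleq\zeta_N+\kappa_r\sigma_N,
\end{gather*}
and consider the program
\begin{equation}
\begin{aligned}
\min_{u\in U,\,y}\quad&J(u,y)\\
\text{s.t.}\quad&y_i\in\mom(I_N),\quad y_{i1}=\ell_i(u),\quad\forall i,\\
&\hat P(\tau,y)+\zeta_N\tau\leq b(\tau),\quad\forall\tau\in\mathcal T_N.
\end{aligned}\label{eq:qp}
\end{equation}

\begin{theorem}\label{thm:qp}
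Let \eqref{eq:model} be smooth of order $r\geq2$, let $x\in S$ and $N\geq r$, and let $U$ be a polytope given by $M_U$ inequalities. Then \eqref{eq:qp} can be written as a convex QP with at most $M_U+(q+1)M_N+2$ inequalities. If $G_r(\bar u)\leq-s$ for some $\bar u\in U$ and $s>\max\{4\kappa_rD^2,2\epsilon_N\}$, then its output defines a filter at $x$ with
\begin{equation}
\bar\nu\leq2D(\rho_r+\epsilon_N)/s+\sqrt{\sigma_N}. \label{eq:qpbound}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Size.} By Lemma~\ref{lem:cyclic}, the constraints on the $y_i$ take $qM_N$ inequalities. The last line of \eqref{eq:qp} consists of one inequality at $\tau=T$ and the requirement that a linear functional, with coefficients affine in $y$, be nonpositive on $\mom(\mathcal T_N)$. By Lemma~\ref{lem:cyclic} and linear programming duality, this requirement is expressed by linear equations, $M_N$ sign constraints on dual variables, and one further inequality.

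\emph{Feasibility.} Let $G_r^N$ and $\hat G^N$ be $G_r$ and $\hat G$ with the supremum restricted to $\mathcal T_N\setminus\{0\}$. Then $G_r^N\leq G_r$, the function $\hat G^N$ is convex, and the last line of \eqref{eq:qp} reads $\hat G^N(y)\leq-\zeta_N$. For $w\in U$, let $y^N(w)$ be the lift whose $i$th distribution is supported on two adjacent points of $I_N$ enclosing $\ell_i(w)$. The spacing is $2u_{\max}/N$, so $\sigma(y^N(w))\leq\sigma_N$. By Lemma~\ref{lem:gap},
\begin{equation}
\hat G^N(y^N(w))\leq G_r^N(w)+\kappa_r\sigma_N. \label{eq:round}
\end{equation}
In particular, $\hat G^N(y^N(\bar u))\leq-s+\kappa_r\sigma_N\leq-\zeta_N-s/2$, so \eqref{eq:qp} is feasible.

\emph{Variance of a minimizer.} Let $(u,y)$ be a minimizer, $\sigma=\sigma(y)$, and $\lambda=\kappa_r(\sigma+\sigma_N)$. Lemma~\ref{lem:gap} gives
\begin{equation}
G_r^N(u)\leq-\zeta_N+\kappa_r\sigma, \label{eq:gridvalue}
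\end{equation}
so $\hat G^N(y^N(u))\leq-\zeta_N+\lambda$ by \eqref{eq:round}. With $\theta=2\lambda/(s+2\lambda)$, the point $(1-\theta)(u,y^N(u))+\theta(\bar u,y^N(\bar u))$ is therefore feasible. Its cost is at most $\|u-v\|^2+\theta D^2+\sigma_N$. Optimality yields
\begin{equation*}
\sigma\leq\sigma_N+\frac{2\kappa_rD^2}{s}(\sigma+\sigma_N)\leq\sigma_N+\frac{\sigma+\sigma_N}{2},
\end{equation*}
and hence $\sigma\leq3\sigma_N$.

\emph{Safety.} Let $\beta=\eta_1^-T/(2N)$ and $W(\tau)=H(\tau,u)+\beta\tau$. By \eqref{eq:gridvalue}, $G_r^N(u)\leq-\beta$. Since $H\leq P_r$, we have $W\leq b\leq0$ on $\mathcal T_N$, including at $\tau=0$. This proves the second part of \eqref{eq:safe}. Because $\ddot W\geq-\eta_1^-$ almost everywhere, between adjacent grid times $\tau'<\tau''$ we have
\begin{equation*}
W(\tau)\leq\tfrac12\eta_1^-(\tau-\tau')(\tau''-\tau)\leq\beta\tau.
\end{equation*}
Thus $H(\tau,u)\leq0$ on all of $[0,T]$, and $u\in K^\star$.

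\emph{Margin.} Take $w$ from Lemma~\ref{lem:restore} with $\epsilon=\epsilon_N$. By \eqref{eq:round}, $(w,y^N(w))$ is feasible. Therefore $\|u-v\|^2\leq\|w-v\|^2+\sigma_N$, which gives \eqref{eq:qpbound}.
\end{proof}

The preceding theorems assume some slack at the current state. A strict CBF condition on the boundary supplies this slack at every state, and gives the following global result.

\begin{corollary}\label{cor:global}
Let \eqref{eq:model} be smooth of order $r\geq2$, let $S$ be compact, and suppose that
\begin{equation*}
\min_{u\in U}\big(L_fh(x)+L_gh(x)u\big)<0\quad\text{whenever }h(x)=0.
\end{equation*}
Choose \eqref{eq:ridge} by a fixed linear map, and choose $\eta_1^\pm,\eta_r^\pm$ bounded uniformly in $x\in S$ and small $T$. Then there exists $T_0>0$ such that, for all $T\leq T_0$, each of the following defines a filter at every $x\in S$, with bounds uniform in $x$:
\begin{enumerate}
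\item[(a)] program \eqref{eq:exact} with $\kappa=CT$ from Lemma~\ref{lem:flow}, for which $\bar\nu=\bar\delta=0$;
\item[(b)] program \eqref{eq:sdp}, for which $\bar\nu=O(T^r)$ and $\bar\delta=O(T^{r+1})$;
\item[(c)] if $U$ is a polytope, the QP \eqref{eq:qp} with $N=\lceil T^{-r}\rceil$, which has $O(\log^{\lfloor r/2\rfloor}(1/T))$ inequalities and the same orders as in (b).
\end{enumerate}
In each case, for any $x(0)\in S$ and any sequence of nominal inputs in $U$, the program is feasible at every sample and $x(t)\in S$ for all $t\geq0$.
\end{corollary}
\begin{proof}
Uniform bounds \eqref{eq:eta} exist because short arcs from $S$ remain in a compact set. By compactness, $\kappa_r=O(T)$ and $\rho_r=O(T^r)$ uniformly on $S$. The function $\mu(x)=\min_{u\in U}a_1(u)$ is continuous in $x$. Hence there exist $s,d>0$ such that $\mu\leq-2s$ on $\{-d\leq h\leq0\}$. On the rest of $S$, $\mu$ is bounded and $\gamma h/T\leq-\gamma d/T$. Thus $\mu+\gamma h/T\leq-2s$ on all of $S$ for small $T$. If $\bar u$ attains $\mu(x)$, then Lemma~\ref{lem:taylor} and \eqref{eq:G1} give
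\begin{equation*}
G(\bar u)\leq G_r(\bar u)\leq G_1(\bar u)+\rho_r\leq-2s+O(T)\leq-s
\end{equation*}
for small $T$. Since $s$ is independent of $T$, the hypotheses of Theorems~\ref{thm:exact}, \ref{thm:sdp}(iii), and~\ref{thm:qp} hold on $S$ for small $T$. In case (c), $\epsilon_N$ and $\sqrt{\sigma_N}$ are $O(T^r)$, and the bound on $\bar\delta$ follows from Lemmas~\ref{lem:metrics} and~\ref{lem:flow}. The last claim follows by induction over the samples.
\end{proof}

\begin{remark}
The slack required in Theorem~\ref{thm:sdp} is $O(T)$, the same order as the margin in \eqref{eq:prior}. Some requirement of this order is unavoidable. Let $\dot x=(1,u,0)$, $h=x_1^2-x_2^2+x_3$, $U=[-1,1]$, and $\gamma=1$. At $x=(0,0,-3T^2/4)$, we have $G(u)=T(1/4-u^2)$. The slack is $3T/4$ and $K^\star$ is disconnected, so every filter that is continuous in $v$ has $\bar\nu\geq3/2$.
\end{remark}

\begin{remark}
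If the slack has not been verified, the output $u$ of \eqref{eq:sdp} can be checked afterwards, since $G_r(u)\leq0$ is a sign test on a univariate polynomial. One may then use $u$ when it passes the test and is closer to $v$ than the output of the QP in \cite{BGP}, and use the latter otherwise. For every $T$, this rule is safe, is defined whenever \eqref{eq:prior} is feasible, and never alters $v$ by more than the filter in \cite{BGP} does.
\end{remark}

\subsection{Lower Bounds on the Margins}

We now show that the improvement requires the auxiliary variables, and that a QP achieving it must grow as $T\to0$. Consider a single integrator near a parabolic obstacle:
\begin{equation}
\begin{gathered}
\dot x=u,\qquad U=[-1,1]\times[-2,2],\qquad\gamma=1,\\
h(x)=x_2-x_1^2\quad\text{for }\|x\|\leq1.
\end{gathered}\label{eq:example}
\end{equation}
Extend $h$ smoothly so that $S$ is compact and $\nabla h\neq0$ wherever $h=0$. Then Corollary~\ref{cor:global} applies for every $r$.

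By a \emph{QP filter of size $M$}, we mean a filter for which $\pi(v)$ is the input component of every minimizer of a convex QP with $M$ inequalities and any number of variables and equations. The linear cost and the right-hand sides may depend affinely on $v$, and the remaining data are independent of $v$. All data may depend arbitrarily on the system, $x$, and $T$. Both \eqref{eq:qp} and the QP in \cite{BGP} are of this type.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:example} at $x=(0,-T)$, with $T\leq1/4$. Suppose that the values of a filter are covered by $\chi$ convex subsets of $K^\star$. Then
\begin{equation}
\bar\nu\geq\frac{T}{8\chi^2}, \label{eq:lower}
\end{equation}
and either $\bar\nu\geq1/(2\chi)$ or $\bar\delta\geq T^2/(4\chi^2)$. This holds with $\chi=1$ for the projection onto any closed convex set of safe inputs that is independent of $v$, and with $\chi=2^M$ for any QP filter of size $M$.
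\end{theorem}
\begin{proof}
All arcs remain in the unit ball, so $H(\tau,u)=-T+\tau u_2-\tau^2u_1^2$. The ratio $H/\tau$ is increasing on $(0,T]$, and so
\begin{equation*}
G(u)=u_2-1-Tu_1^2.
\end{equation*}
This function is $2$-Lipschitz on $U$. Moreover, $H=\tau G-(T-\tau)(1-\tau u_1^2)$, which gives
\begin{equation}
c(u)\geq T\min\{-G(u),3/4\}. \label{eq:clear}
\end{equation}

If $\bar\nu\geq1/(2\chi)$, then \eqref{eq:lower} holds. Otherwise, let $\epsilon=1/(2\chi)-\bar\nu\in(0,1/2]$. For $k=0,\dots,\chi$, set
\begin{equation*}
z_k=-1+2k/\chi,\qquad v^k=(z_k,\ 1+Tz_k^2+\epsilon).
\end{equation*}
Each $v^k$ lies in $U\setminus K^\star$ and within $\epsilon$ of $K^\star$, so $\|\pi(v^k)-v^k\|\leq1/(2\chi)$. Two of these $\chi+1$ outputs, say $u$ and $u'$, lie in the same convex subset of $K^\star$. They satisfy $|u_1-u_1'|\geq1/\chi$. Their midpoint is safe, so
\begin{equation*}
0\geq G\Big(\frac{u+u'}2\Big)=\frac{G(u)+G(u')}2+\frac T4(u_1-u_1')^2.
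\end{equation*}
One of them therefore has $G\leq-T/(4\chi^2)$. By \eqref{eq:clear}, $\bar\delta\geq T^2/(4\chi^2)$, and Lemma~\ref{lem:metrics} with $\Lambda=2$ gives \eqref{eq:lower}.

It remains to treat QP filters. Fix a subset $\mathcal A$ of the $M$ inequalities. Consider all $v\in U$, primal points, and multipliers that satisfy the Karush--Kuhn--Tucker conditions, with equality in the constraints in $\mathcal A$ and zero multipliers on the other inequalities. These triples form a convex set. The conditions are sufficient for optimality, so the projection of this set onto the input component is a convex subset of $\pi(U)\subseteq K^\star$. The conditions are also necessary, so these $2^M$ subsets cover $\pi(U)$.
\end{proof}

The case $\chi=1$ covers every affine ZOH-CBF condition in the sense of \cite[Problem~1]{BGP}, however many derivatives are used to design it. For QP filters, achieving $\bar\nu=O(T^r)$ uniformly on $S$ in this example requires
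\begin{equation*}
M\geq\frac{r-1}{2}\log_2\frac1T-O(1).
\end{equation*}
The size in Corollary~\ref{cor:global}(c) is thus optimal up to a constant factor for $r=2,3$. Lastly, the exponents in Theorem~\ref{thm:sdp} cannot be raised without more information about the system.

\begin{theorem}\label{thm:jets}
Let $r\geq1$, $T\leq1$, $\gamma=1$, $U=[-2,2]$, and $\eta_r^\pm=2^{r+1}(r+1)!$. Consider a rule that knows the system only through $a_0,\dots,a_r$ and these bounds. There exist two smooth systems with the same data such that, if the rule is a filter for both, then for one of them
\begin{equation*}
\bar\nu\geq2^{-r-1}T^r,\qquad\bar\delta\geq2^{-r-1}T^{r+1}.
\end{equation*}
\end{theorem}
\begin{proof}
Take $\dot x=u$ at $x=0$, with $h_0(x)=x-T$ or $h_1(x)=x-T+x^{r+1}$. Both satisfy \eqref{eq:eta} and have the same $a_0,\dots,a_r$. Let $u$ be the common output for $v=2$. Safety for $h_1$ at $\tau=T$ requires $1-u\geq T^ru^{r+1}$. Considering the cases $u\geq1/2$ and $u<1/2$, we obtain $1-u\geq2^{-r-1}T^r$. For $h_0$, we have $K^\star=[-2,1]$, so $\bar\nu\geq1-u$ and $\bar\delta\geq c(u)=T\min\{1,1-u\}$.
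\end{proof}

\section{Case Study}

We evaluate the conditions in closed form for the unicycle and the input bounds used in \cite{BGP},
\begin{equation*}
\dot x_1=u_1\cos x_3,\quad\dot x_2=u_1\sin x_3,\quad\dot x_3=u_2,
\end{equation*}
with $U=[0,5]\times[-1/4,1/4]$ and $\gamma=1$. We take $h=x_2+\sin x_3$, which keeps a point one unit ahead of the vehicle on one side of a wall. Under a constant input, $\partial_\tau H$ is a sinusoid with amplitude $\|u\|$ and frequency $|u_2|$. We may thus use $\eta_r^\pm=4^{-r}u_{\max}$, where $u_{\max}\approx5.006$.

Let the vehicle be parallel to the wall at distance $d\geq0$, so that $x=(x_1,-d,0)$. Then $a_1=u_2$, $a_2=u_1u_2$, and $a_3=-u_2^3$. The nominal input $v=(5,0)$ drives straight ahead and is safe for every $d$. It belongs to $K_r$, and hence passes unchanged, when
\begin{equation*}
d\geq d_r\triangleq\frac{u_{\max}T^{r+1}}{4^r(r+1)!}.
\end{equation*}
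Table~\ref{tab} lists these distances. The row $d_1$ is the physical margin of \eqref{eq:prior} in the original sense of \cite{BGP}. A local bound would barely reduce it, because every valid $\eta_1^+$ is at least $a_2(5,1/4)=1.25$.

\begin{table}[h]
\centering
\caption{Distance from the wall beyond which driving straight is permitted}
\label{tab}
\begin{tabular}{c|c|c|c}
$T$ & $0.1$ & $0.01$ & $0.001$\\ \hline
$d_1$ \cite{BGP} & $6.3(10)^{-3}$ & $6.3(10)^{-5}$ & $6.3(10)^{-7}$\\
$d_2$ & $5.2(10)^{-5}$ & $5.2(10)^{-8}$ & $5.2(10)^{-11}$\\
$d_3$ & $3.3(10)^{-7}$ & $3.3(10)^{-11}$ & $3.3(10)^{-15}$
\end{tabular}
\end{table}

The slack condition is mild at these states. For $r=2$, take $\ell_{1,2}(u)=(u_1\pm u_2)/\sqrt2$ and $\omega=1/2$. Then $a_2=(\ell_1^2-\ell_2^2)/2$ and $\kappa_2=T/2$. Given any $v\in U$, let $\bar u=(v_1,-1/4)$. For $T\leq1$,
\begin{equation*}
G_2(\bar u)\leq-\frac14+\frac{\eta_2^+T^2}{6}<-\frac18\leq-\kappa_2\|\bar u-v\|^2.
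\end{equation*}
By Theorem~\ref{thm:sdp}(ii), the second-order cone program \eqref{eq:sdp} computes the exact projection onto $K_2$ at these states for every $T\leq1$, although $a_2$ is indefinite.

\section{Conclusions}

Higher-order approximations do reduce the conservatism of sampled-data CBFs, but in the worst case their order is lost if they are imposed as a convex constraint on the input alone. For smooth systems with a compact safe set and a strict CBF condition on its boundary, we used auxiliary moment variables to obtain excess margins $O(T^r)$ and $O(T^{r+1})$ for any $r$ and all small $T$. With polytopic inputs, the filter is one SDP of fixed size or one QP of polylogarithmic size. The results assume an exact model and exact minimizers, and the admissible time-step depends on the system and on $r$. Future work includes numerical testing, the treatment of disturbances, and closing the gap between the upper and lower bounds on QP size given here for $r\geq4$.

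\begin{thebibliography}{99}

\bibitem{Ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp. 3861--3876, 2017.

\bibitem{Cortez} W.~Shaw Cortez, D.~Oetomo, C.~Manzie, and P.~Choong, ``Control barrier functions for mechanical systems: Theory and application to robotic grasping,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~29, no.~2, pp. 530--545, 2021.

\bibitem{Singletary} A.~Singletary, Y.~Chen, and A.~D. Ames, ``Control barrier functions for sampled-data systems with input delays,'' in \emph{IEEE Conf. Decision and Control}, 2020, pp. 804--809.

\bibitem{Zhang} Y.~Zhang, S.~Walters, and X.~Xu, ``Control barrier function meets interval analysis: Safety-critical control with measurement and actuation uncertainties,'' in \emph{American Control Conf.}, 2022.

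\bibitem{BGP} J.~Breeden, K.~Garg, and D.~Panagou, ``Control barrier functions in sampled-data systems,'' \emph{IEEE Control Syst. Lett.}, vol.~6, 2022, arXiv:2103.03677.

\bibitem{Liu} S.~Liu, W.~Xiao, and C.~A. Belta, ``Sampling-aware control barrier functions for safety-critical and finite-time constrained control,'' arXiv:2511.11897, 2025.

\bibitem{Chaubey} S.~Chaubey, F.~Verdoja, S.~Deka, and V.~Kyrki, ``Barrier certificate synthesis for non-polynomial robotic dynamics via polynomial lifting,'' arXiv:2609.22885, 2026.

\bibitem{Xiao} W.~Xiao, C.~G. Cassandras, and A.~Li, ``Robust Taylor-Lagrange control for safety-critical systems with guaranteed feasibility,'' arXiv:2602.20076, 2026.

\bibitem{Xu} J.~Xu and B.~Alrifaee, ``TTCBF: A truncated Taylor control barrier function for high-order safety constraints,'' arXiv:2601.15196, 2026.

\bibitem{Taylor} A.~J. Taylor, V.~D. Dorobantu, R.~K. Cosner, Y.~Yue, and A.~D. Ames, ``Safety of sampled-data systems with control barrier functions via approximate discrete time models,'' in \emph{IEEE Conf. Decision and Control}, 2022, arXiv:2203.11470.

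\bibitem{Tan} X.~Tan, E.~Da\c{s}, A.~D. Ames, and J.~W. Burdick, ``Zero-order control barrier functions for sampled-data systems with state and input dependent safety constraints,'' arXiv:2411.17079, 2024.

\bibitem{Polyak} B.~T. Polyak, ``Convexity of nonlinear image of a small ball with applications to optimization,'' \emph{Set-Valued Anal.}, vol.~9, 2001.

\bibitem{Cifuentes} D.~Cifuentes, S.~Agarwal, P.~A. Parrilo, and R.~R. Thomas, ``On the local stability of semidefinite relaxations,'' \emph{Math. Program.}, 2022, arXiv:1710.04287.

\bibitem{Acikmese} B.~A\c{c}{\i}kme\c{s}e and L.~Blackmore, ``Lossless convexification of a class of optimal control problems with non-convex control constraints,'' \emph{Automatica}, vol.~47, no.~2, 2011.

\bibitem{Han} S.-P. Han and O.~L. Mangasarian, ``Exact penalty functions in nonlinear programming,'' \emph{Math. Program.}, vol.~17, 1979.

\bibitem{Lasserre} J.~B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.}, vol.~11, no.~3, 2001.

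\bibitem{Nesterov} Y.~Nesterov, ``Squared functional systems and optimization problems,'' in \emph{High Performance Optimization}. Kluwer, 2000, pp. 405--440.

\bibitem{BFMP} Y.~Bogomolov, S.~Fiorini, A.~Maksimenko, and K.~Pashkovich, ``Small extended formulations for cyclic polytopes,'' \emph{Discrete Comput. Geom.}, vol.~53, 2015, arXiv:1401.8138.

\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol.~26, no.~2, 2001.

\bibitem{Bemporad} A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol.~38, no.~1, 2002.

\end{thebibliography}
\end{document}
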